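# Universal lower bounds for scenario reduction with respect to the Kolmogorov metric and other discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract** Henrion, Küchler and Römisch bounded the error of reducing $N$ scenarios in $\mathbb R^s$ to $n$ scenarios from below in terms of the probabilities $p_1\ge\dots\ge p_N$ alone. Their theorem requires test sets that isolate single points, which excludes the Kolmogorov metric. We prove a counterpart for this metric in which the index $n+1$ is replaced by $m>n$, and the loss is polynomial in $n$ and $s$ already for $m=2n$. For $m=n\lceil\log_2 4n\rceil\le N$, the error is at least
$$\frac1{24\sqrt n}\max\Big\{p_m,\ \frac1{ms}\sum_{i>m}p_i\Big\}.$$
The exponents of $n$ and $s$ are optimal, and a shift of the index cannot be avoided in this estimate. For equal probabilities, $s\ge N$ and $n\log n\ll N\le n^{3/2}/2$, the smallest possible error is $(1+o(1))/(N\sqrt n)$. For the convex set discrepancy, and for polyhedral discrepancies admitting $2^s$ vertices, we determine the best universal lower bound exactly for all probabilities.

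**Keywords** Stochastic programming · Scenario reduction · Discrepancy · Kolmogorov metric · Lower bounds

## 1 Introduction

The stability of chance constrained and mixed-integer stochastic programs is governed by discrepancies between probability distributions [12]. For this reason Henrion, Küchler and Römisch [7, 8] carried optimal scenario reduction, which had been developed for transportation metrics [3], over to discrepancies. This paper asks how small the reduction error can be if only the probabilities of the scenarios are known.

Let $P=\sum_{i=1}^Np_i\delta_{\xi^i}$ be a probability measure on $\mathbb R^s$ whose support $\Xi$ consists of $N$ distinct points. Assume $p_1\ge\dots\ge p_N>0$, let $1\le n<N$, and put
$$T_m:=\sum_{i>m}p_i .$$
For a system $\mathcal B$ of Borel sets we write
$$\alpha_{\mathcal B}(P,Q):=\sup_{B\in\mathcal B}|P(B)-Q(B)|,\qquad \Delta_{\mathcal B}:=\min_Q\alpha_{\mathcal B}(P,Q).\tag{1}$$
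The minimum is over all probability measures carried by $n$ points of $\Xi$. We consider the closed convex sets $\mathcal B_{conv}$, the polyhedra $\mathcal B_{polyk}$ with at most $k$ vertices, the closed rectangles $\mathcal B_{rect}$, and the cells $\mathcal B_{cell}$. A cell is a set $[z]:=\{x:x\le z\}$, with the componentwise order, so that $\alpha_{\mathcal B_{cell}}$ is the Kolmogorov metric.

A bound is *universal* if it does not depend on the location of the scenarios. Given $p$, $n$ and $s$, the best universal lower bound is
$$\underline\Delta_{\mathcal B}:=\inf\{\Delta_{\mathcal B}:\ \xi^1,\dots,\xi^N\in\mathbb R^s\text{ distinct}\}.$$

A system is *isolating* if every point of every finite set can be cut out of that set by one of its members. For such systems, [7, Theorem 2.1] states that
$$\Delta_{\mathcal B}\ge\max\{p_{n+1},\,T_n/n\}.\tag{2}$$
This leaves open whether (2) is the best bound for the geometric systems above. It also says nothing about cells, which are not isolating, although they are the case implemented in [7].

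Two substitutes for (2) follow from known results. The inequality $\alpha_{\mathcal B_{rect}}\le2^s\alpha_{\mathcal B_{cell}}$ gives (2) for cells with an additional factor $2^{-s}$. Goaoc, Matoušek, Paták, Safernová and Tancer [5, Theorem 1.1] proved that $s\ge 2$ sets with at most $N$ nonempty Venn regions have an inclusion–exclusion formula with $N^{O(\log^2s)}$ terms and coefficients $\pm1$. Applied to the sets $\{x\in\Xi:x\le\xi^i,\ x_k<\xi^i_k\}$, $k=1,\dots,s$, this expresses each singleton through cells and gives the factor $N^{-O(\log^2s)}$. Partial identification [16] is another route to quasi-polynomial factors. The opposite question, how *large* the error can be for the worst measure, is studied in [1, 14] for cells and in [13] for Wasserstein distances.

Our main result, Theorem 3.1, has a polynomial loss, at the price of replacing the index $n+1$ by a larger one. With $\bar n:=n\lceil\log_24n\rceil\le N$, it yields
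$$\Delta_{\mathcal B_{cell}}\ge\frac1{24\sqrt n}\max\Big\{p_{\bar n},\ \frac{T_{\bar n}}{\bar ns}\Big\}.\tag{3}$$
The first term is independent of the dimension. It is valid for every system that is closed under intersections and separates points. The theorem is sharp in the following respects.

- For equal probabilities, $s\ge N$ and $n\log n\ll N\le n^{3/2}/2$, it gives the exact asymptotics $\underline\Delta_{\mathcal B_{cell}}\sim1/(N\sqrt n)$ (Theorem 4.1).
- The second term of (3) has order $T_{\bar n}/(sn^{3/2}\log n)$. Neither the exponent of $s$ nor that of $n$ can be lowered (Propositions 4.1 and 4.2).
- Inequality (3) fails, whatever the constant, if $\bar n$ is replaced by an index at most $\theta n$ with fixed $\theta<3/2$ (Example 4.1).

We do not obtain a polynomial loss at the index $n+1$ itself. We also do not know whether $\bar n$ can be replaced by a constant multiple of $n$ in (3).

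The proof does not try to isolate scenarios. It combines the triangular structure behind the determinant formula of Lindström and Wilf [10, 17] with the trace argument behind the Welch bound [2, 15].

Section 2 improves (2) to the exact value of $\underline\Delta_{\mathcal B}$ for convex sets and polyhedra. Section 3 contains the main theorem, and Sect. 4 constructs extremal supports. One longer proof is deferred to the Appendix.

## 2 The best universal bound for convex sets

Distribute the $N-n$ smallest probabilities over $n$ possibly empty groups so as to minimize the largest sum:
$$C_n(p):=\min\Big\{\max_{j\le n}\sum_{i\in I_j}p_i:\ I_1,\dots,I_n\text{ partition }\{n+1,\dots,N\}\Big\}.$$

**Proposition 2.1** *Let $\mathcal B=\mathcal B_{conv}$, or let $\mathcal B=\mathcal B_{polyk}$ with $k\ge2^s$. Then $\underline\Delta_{\mathcal B}=C_n(p)$ for all $p$, $n$ and $s$.*

*Proof* Choose a nonzero linear functional $\ell$ that is injective on $\Xi$. Let $Q$ be feasible in (1), and let $t_1<\dots<t_n$ be the values of $\ell$ at the selected points. The other scenarios are partitioned by the sets
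$$G_j:=\{x\in\Xi:t_j<\ell(x)<t_{j+1}\}\quad(j<n),\qquad G_n:=\{x\in\Xi:\ell(x)\notin[t_1,t_n]\}.$$
Each of $G_1,\dots,G_{n-1}$ and $\Xi\setminus G_n$ is cut out of $\Xi$ by a parallelotope. Since $Q(G_j)=0$, we get $P(G_j)\le\alpha_{\mathcal B}(P,Q)$ for all $j$. The $r$th largest probability of a deleted scenario is at least $p_{n+r}$. Hence $\max_jP(G_j)\ge C_n(p)$.

Conversely, take an optimal partition. Place the scenarios on a line in the order $I_1,\{1\},I_2,\{2\},\dots,I_n,\{n\}$, and give $\xi^j$ the new weight $p_j+\sum_{i\in I_j}p_i$ for $j\le n$. On every initial segment, $P-Q$ has a value in $[0,C_n(p)]$. A convex set cuts out the difference of two nested initial segments, so $\alpha_{\mathcal B}(P,Q)\le C_n(p)$. □

*Remark 2.1* The number $C_n(p)$ is the optimal makespan of jobs $p_{n+1},\dots,p_N$ on $n$ identical machines. The right-hand side of (2) is McNaughton's makespan for the same jobs with preemption [11]. Their ratio lies between 1 and 2 by Graham's argument [6]. It equals $2n/(n+1)$ for $2n+1$ equal probabilities.

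If some coordinate is injective on $\Xi$, it can serve as $\ell$. The proof then gives $\Delta_{\mathcal B_{rect}}\ge C_n(p)$ and $\Delta_{\mathcal B_{cell}}\ge C_n(p)/2$. The difficult supports for cells are therefore those with ties in every coordinate, as is usual for integer or binary data.

Ties already matter for rectangles.

*Example 2.1* Give probability $1/5$ to each of $(0,0)$, $(1,1)$, $(1,0)$, $(0,1)$, $(-1,-1)$. Let $Q$ put weight $1/2$ on each of the first two points. A rectangle containing no selected point contains at most one deleted point. If it contains exactly one selected point, it contains at most two deleted points, and if it contains both, it contains at least two. Together with (2), this gives $\Delta_{\mathcal B_{rect}}=3/10<2/5=C_2(p)$.

## 3 Lower bounds without isolation

In this section $\mathcal B$ is closed under finite intersections. We may assume that it contains $\emptyset$ and $\mathbb R^s$, since adding these sets does not change the discrepancy. For $m>n$ put
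$$\gamma(n,m):=\frac{1-n/m}{1+\sqrt n}\left(\frac{2n}{m(m+1)}\right)^{n/(m-n)}.\tag{4}$$

### 3.1 Triangular families

An isolating set has to avoid all other scenarios. We only require it to avoid the later ones in some order, and we allow groups of scenarios in place of single points.

**Definition 3.1** A sequence $A_1,\dots,A_m$ of subsets of $\Xi$ is *triangular* if there are $B_1,\dots,B_m\in\mathcal B$ with
$$A_i\subseteq B_i\quad(1\le i\le m),\qquad B_i\cap A_j=\emptyset\quad(1\le i<j\le m).$$

The members of a triangular sequence are pairwise disjoint.

**Proposition 3.1** *Let $m>n$, and let $A_1,\dots,A_m$ be triangular with $P(A_i)\ge\rho>0$ for all $i$. Then every probability measure $Q$ carried by at most $n$ points of $\mathbb R^s$ satisfies*
$$\alpha_{\mathcal B}(P,Q)\ge\gamma(n,m)\rho .$$

*Proof* Write $\alpha:=\alpha_{\mathcal B}(P,Q)$ and $v(x):=(\mathbf 1_{B_1}(x),\dots,\mathbf 1_{B_m}(x))^\top$. Define
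$$G_P:=\int vv^\top dP,\qquad G_Q:=\int vv^\top dQ,\qquad H:=G_P-G_Q.$$
The entries of $H$ are $(P-Q)(B_i\cap B_j)$, so they are at most $\alpha$ in absolute value. The matrix $G_Q$ has rank at most $n$. Let $\Pi$ be the orthogonal projection onto an $n$-dimensional subspace of $\mathbb R^m$ containing its range. The Cauchy–Schwarz inequality for the Frobenius norm gives
$$\operatorname{tr}((I-\Pi)G_P)=\operatorname{tr}((I-\Pi)H)\le\operatorname{tr}H+\|\Pi\|_F\|H\|_F\le(1+\sqrt n)\,m\alpha.\tag{5}$$

To bound the left-hand side from below, draw a random point $x^j$ from $P(\cdot\,|A_j)$ for each $j$. Let $Z$ be the matrix with columns $v(x^1),\dots,v(x^m)$, and put
$$M:=\mathbb E\,ZZ^\top=\sum_{j=1}^m\frac1{P(A_j)}\int_{A_j}vv^\top dP .$$
The sets $A_j$ are disjoint and have mass at least $\rho$. Hence $G_P-\rho M$ is positive semidefinite.

By Definition 3.1, every realization of $Z$ is a lower triangular zero-one matrix with unit diagonal. Thus $\det(ZZ^\top)=1$ and $\operatorname{tr}(ZZ^\top)\le m(m+1)/2$. Since $\log\det$ is concave on the positive definite matrices,
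$$\det M\ge1,\qquad\operatorname{tr}M\le\frac{m(m+1)}2 .$$
Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of $M$. Two applications of the inequality between the arithmetic and geometric means yield
$$\frac1{m-n}\sum_{i>n}\lambda_i\ge\Big(\prod_{i>n}\lambda_i\Big)^{\frac1{m-n}}\ge\Big(\prod_{i\le n}\lambda_i\Big)^{-\frac1{m-n}}\ge\left(\frac{2n}{m(m+1)}\right)^{\frac n{m-n}}.\tag{6}$$
As $\Pi$ is an orthogonal projection of rank $n$, we have $\operatorname{tr}(\Pi M)\le\lambda_1+\dots+\lambda_n$. Consequently,
$$\operatorname{tr}((I-\Pi)G_P)\ge\rho\operatorname{tr}((I-\Pi)M)\ge\rho\sum_{i>n}\lambda_i .$$
Combining this with (5) and (6) proves the assertion. □

### 3.2 Separating systems and the cell discrepancy

We say that $\mathcal B$ *separates points* if, for any two distinct points, some member of $\mathcal B$ contains exactly one of them. The cells have this property. For cells, the following procedure also collects light scenarios into a triangular sequence whose members have mass at least a given $\rho>0$.

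**Algorithm 3.1**

> **Step [0]:** Put $R:=\Xi$ and $r:=0$.
>
> **Step [1]:** If $P(R)<\rho$, stop. Otherwise put $A:=R$.
>
> **Step [2]:** Let $z$ be the componentwise maximum of $A$. If one of the sets $\{x\in A:x_k<z_k\}$, $k=1,\dots,s$, has mass at least $\rho$, replace $A$ by that set and repeat Step [2].
>
> **Step [3]:** Put $r:=r+1$, $A_r:=A$, $z^r:=z$ and $R:=R\setminus A$. Go to Step [1].

The algorithm terminates, since each repetition of Step [2] shrinks $A$ and each Step [3] shrinks $R$.

**Theorem 3.1** *Let $n<m\le N$.*

1. *If $\mathcal B$ is closed under finite intersections and separates points, then $\Delta_{\mathcal B}\ge\gamma(n,m)\,p_m$.*
2. *For the cell discrepancy in $\mathbb R^s$,*
$$\Delta_{\mathcal B_{cell}}\ge\gamma(n,m)\max\Big\{p_m,\ \frac{T_m}{ms}\Big\}.$$

*Proof* For $x\in\Xi$, there is a smallest set of the form $B\cap\Xi$ with $x\in B\in\mathcal B$, because $\Xi$ is finite and $\mathcal B$ is closed under intersections. Call it $U(x)$. If $y\in U(x)$ and $y\ne x$, then $U(y)\subseteq U(x)$. This inclusion is strict, since otherwise no member of $\mathcal B$ would separate $x$ and $y$.

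List the $m$ most probable scenarios in order of nondecreasing $\#U(x)$. Then $U(x)$ contains no scenario listed after $x$, so the singletons form a triangular sequence. Proposition 3.1 with $\rho=p_m$ gives assertion 1.

For assertion 2 it remains to treat the second term. Assume $T_m>0$ and run Algorithm 3.1 with $\rho:=T_m/(ms)$. Each time $z$ is computed, we have $A=R\cap[z]$. This is clear for $A=R$. It is preserved when $A$ is replaced by $\{x\in A:x_k<z_k\}$, since the new maximum $z'$ satisfies $z'\le z$ and $z'_k<z_k$. Therefore $[z^i]$ contains $A_i$ and misses all later sets. The output $A_1,\dots,A_r$ is thus triangular, with $P(A_i)\ge\rho$.

Every point of $A_i$ other than $z^i$ is smaller than $z^i$ in some coordinate. The exit condition of Step [2] therefore gives $P(A_i\setminus\{z^i\})<s\rho$. The final remainder has mass less than $\rho$. If $r<m$, we obtain the contradiction
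$$T_m\le P(\Xi\setminus\{z^1,\dots,z^r\})<(rs+1)\rho\le ms\rho=T_m .$$
Hence $r\ge m$, and Proposition 3.1 applies to $A_1,\dots,A_m$. □

*Remark 3.1* Proposition 3.1 does not require the atoms of $Q$ to lie in $\Xi$. Theorem 3.1 therefore remains true if the $n$ new scenarios may be chosen freely.

**Corollary 3.1** *If $N\ge\bar n=n\lceil\log_24n\rceil$, then (3) holds. If $N\ge2n$, then*
$$\Delta_{\mathcal B_{cell}}\ge\frac1{12\,n^{3/2}}\max\Big\{p_{2n},\ \frac{T_{2n}}{2ns}\Big\}.$$

*Proof* Write $\bar n=(L+1)n$, so that $L\ge1$ and $n\le2^L$. Then
$$\frac{\bar n(\bar n+1)}{2n}\le n\binom{L+2}2\le2^L3^L .$$
Since $1-n/\bar n\ge1/2$, formula (4) gives $\gamma(n,\bar n)\ge1/(12(1+\sqrt n))\ge1/(24\sqrt n)$. Likewise, $1/\gamma(n,2n)=2(2n+1)(1+\sqrt n)\le12n^{3/2}$. □

## 4 Extremal supports for the cell discrepancy

Most of our constructions use the vertices of a cube. Let $D$ be a set of at most $s$ coordinates. We identify $y\subseteq D$ with the point of $\mathbb R^s$ whose coordinates are 1 on $D\setminus y$ and 0 elsewhere. The nonempty traces of cells on these points are the families $\{y:y\supseteq A\}$ with $A\subseteq D$. For a signed measure $\mu$ on the subsets of $D$, write
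$$\hat\mu(A):=\sum_{y\supseteq A}\mu(y).$$
If $P-Q=c\mu$ with $c>0$, then
$$\alpha_{\mathcal B_{cell}}(P,Q)=c\max_{A\subseteq D}|\hat\mu(A)|.\tag{7}$$

**Lemma 4.1** *Suppose that $\hat\mu(\emptyset)=0$, that $\mu$ is positive on a nonempty family $Y$, and that $\mu$ has at most $n$ atoms outside $Y$. Then there are $c>0$ and a probability measure $P$ with $N=n+\#Y$ atoms such that $p_{n+1},\dots,p_N$ are the numbers $c\mu(y)$, $y\in Y$, and*
$$\Delta_{\mathcal B_{cell}}\le c\max_A|\hat\mu(A)|.$$

*Proof* Choose a set $S\subset\mathbb R^s\setminus Y$ of $n$ points containing the other atoms of $\mu$. Put $W:=\max_y|\mu(y)|$ and $P:=c(\mu|_Y+W\sum_{x\in S}\delta_x)$, where $c$ normalizes the mass. Then $Q:=P-c\mu$ is a probability measure carried by $S$, and (7) applies. □

### 4.1 The dimension-free term

The next construction uses graphs of polynomials as a set family with small intersections, as in the superimposed codes of Kautz and Singleton [9].

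**Theorem 4.1** *Let $p_1=\dots=p_N=1/N$ and $s\ge N$.*

1. *If $n\to\infty$, $N/(n\log n)\to\infty$ and $N\le n^{3/2}/2$, then*
$$\underline\Delta_{\mathcal B_{cell}}=\frac{1+o(1)}{N\sqrt n}.$$
2. *If $a>1$ is fixed, $n$ is sufficiently large and $\bar n\le N\le n^a$, then*
$$\frac1{24N\sqrt n}\le\underline\Delta_{\mathcal B_{cell}}\le\frac{a+1}{N\sqrt n}.$$

*Proof* In the first case, (4) gives $\sqrt n\,\gamma(n,N)\to1$. The two lower bounds thus follow from Theorem 3.1 and Corollary 3.1.

For the upper bounds, let $q$ be a prime and $t$ an integer with
$$1\le t<q,\qquad q^2+2\le n,\qquad 2q\le N-n\le q^{t+1}.\tag{8}$$
We claim that
$$\underline\Delta_{\mathcal B_{cell}}\le\frac t{2qN}.\tag{9}$$

Index $N-n$ coordinates by a set $D$ of polynomials over $\mathbb F_q$ of degree at most $t$. We choose $D$ to contain all constants and all polynomials $X+c$. For $(u,w)\in\mathbb F_q^2$, put
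$$y_{uw}:=\{f\in D:f(u)=w\}.$$
This set contains exactly one constant and exactly one polynomial $X+c$, and these two determine $(u,w)$. Hence the sets $y_{uw}$, the singletons, $D$ and $\emptyset$ are all distinct. Define
$$\mu(\{f\}):=1,\qquad\mu(y_{uw}):=-\frac1q,\qquad\mu(D):=\frac t{2q},\qquad\mu(\emptyset):=q-(N-n)-\frac t{2q}.$$

The total mass is $\hat\mu(\emptyset)=0$. The graph of a polynomial has $q$ points, so $\hat\mu(\{f\})=t/(2q)$. If $\#A\ge2$, the graphs of the polynomials in $A$ have $r\le t$ common points, and
$$|\hat\mu(A)|=\Big|\frac t{2q}-\frac rq\Big|\le\frac t{2q}.$$

Add $n-q^2-2$ further points to the support of $\mu$, and let $P$ be uniform on the resulting $N$ points. Since $\mu\le1$ at every point, $Q:=P-\mu/N$ is a probability measure. It vanishes on the $N-n$ singletons, so it is feasible. Now (7) gives (9).

Finally, let $q$ be the largest prime with $q^2+2\le n$. By the prime number theorem, $q\sim\sqrt n$. Take $t=2$ in the first case and $t=\lfloor2a\rfloor$ in the second. Then (8) holds for large $n$, and (9) gives both upper bounds. □

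The following example shows that the factor $n^{-1/2}$ requires a substantial shift of the index.

*Example 4.1* Let $D=\{1,\dots,s\}$. Put $\mu(\emptyset):=2^s-1$ and $\mu(y):=(-1)^{\#y}2^{s-\#y}$ for $y\ne\emptyset$. By the binomial theorem, $\hat\mu(\emptyset)=0$ and $|\hat\mu(A)|=1$ for $A\neq\emptyset$. Apply Lemma 4.1 with $n=2^{s-1}$ and with $Y$ the family of sets of even size.

By the central limit theorem, the proportion of $y\in Y$ with $\#y\le s/2-s^{1/4}$ tends to $1/2$. These sets have $\mu(y)\ge2^{s^{1/4}}\sqrt n$. For fixed $\theta<3/2$, large $s$ and all $m\le\theta n$, it follows that
$$\Delta_{\mathcal B_{cell}}\le2^{-s^{1/4}}\frac{p_m}{\sqrt n}.$$

### 4.2 The tail term

We first show that the factor $1/s$ is necessary. The same construction gives the exact limit of the best universal bound when the probabilities become small. For $s=1$ this limit is the familiar value $1/(2n)$ for atomless measures (cf. [4]).

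**Proposition 4.1** *Put $K:=(2n-1)s+1$. For all $p$, $n$ and $s$,*
$$\frac{T_{n^s}}K\le\underline\Delta_{\mathcal B_{cell}}\le\frac{T_n}K+2p_{n+1}.$$
*In particular, $\underline\Delta_{\mathcal B_{cell}}\to1/K$ if $n$ and $s$ are fixed and $p_1\to0$.*

*Proof* Let $Q$ be feasible and put $\alpha:=\alpha_{\mathcal B_{cell}}(P,Q)$. The coordinate values of the atoms of $Q$ generate a grid with at most $n^s$ points. The $P$-mass outside the smallest cell containing this grid is at most $\alpha$. In each coordinate, the $P$-mass below the smallest grid value is at most $\alpha$, and the mass strictly between two consecutive grid values is at most $2\alpha$. These sets cover the complement of the grid. Hence $T_{n^s}\le\alpha+s(2n-1)\alpha=K\alpha$.

For the upper bound, put $d:=T_n/K$. We form groups $(j,k)$, for $j\le n$ and $k\le s$, followed by one final group. The groups $(1,k)$ and the final group have target mass $d$, and all others have target mass $2d$. The targets add up to $T_n$. Fill the groups consecutively with the indices $n+1,\dots,N$, closing a group as soon as the cumulative mass reaches the cumulative target. Empty groups are allowed. Each group exceeds its target by less than $p_{n+1}$, and the final group has a mass $h$ with $d-p_{n+1}<h\le d$.

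Let $e:=(1,\dots,1)$, let $e_k$ be the $k$th unit vector, and put $\xi^j:=2je$ for $j\le n$. Place group $(j,k)$ at points $\xi^j-\theta e_k$ and the final group at points $(2n+\theta)e$, using distinct values $\theta\in(0,1)$. To define $Q$, move the mass of each group $(j,k)$ to $\xi^j$ and that of the final group to $\xi^1$.

The selected points in a cell $B$ are $\xi^1,\dots,\xi^r$ for some $r\ge0$, and $B$ contains all groups $(j,k)$ with $j\le r$. If $r<n$, it meets at most one further group, which has the form $(r+1,k)$. Indeed, two points from different groups of this form have componentwise maximum $\xi^{r+1}$, and all later points dominate $\xi^{r+1}$. It follows that
$$(P-Q)(B)\in\begin{cases}[0,\ d+p_{n+1}]&\text{if }r=0,\\ [-h,\ 2d+p_{n+1}-h]&\text{if }0<r<n,\\ [-h,\ 0]&\text{if }r=n.\end{cases}$$
In each case the absolute value is at most $d+2p_{n+1}$. □

Proposition 4.1 gives the order $T_m/(ns)$ at the exponentially large index $m=n^s$. For indices that are polynomial in $n$, the additional factor $n^{-1/2}$ in Theorem 3.1 cannot be replaced by a better power.

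**Proposition 4.2** *Fix integers $b\ge j\ge2$ and $\varepsilon>0$. There is a constant $C$ with the following property. For every sufficiently large $s$, there are an integer $n\in[s^{j-1},Cs^{j-1}]$ and a probability measure $P$ on $\mathbb R^s$ with $N=n+\binom sb$ atoms such that $p_{n+1}=\dots=p_N$ and*
$$\Delta_{\mathcal B_{cell}}\le\frac{C\,T_n}{s\,n^{3/2-\varepsilon}}.$$

The proof is given in the Appendix.

**Corollary 4.1** *Let $a>1$ and $\beta<3/2$. There is no $c>0$ such that*
$$\Delta_{\mathcal B_{cell}}\ge c\,s^{-a}n^{-\beta}\,T_{\lceil n^a\rceil}$$
*holds for all $s$, $n$ and $P$.*

*Proof* Choose $j$ and $\varepsilon$ with $\beta+a/(j-1)+\varepsilon<3/2$. Then choose $b\ge j$ with $b>a(j-1)$. The measures of Proposition 4.2 satisfy $n^a=o(N)$, so $T_{\lceil n^a\rceil}\ge T_n/2$ for large $s$. They also satisfy $s^{-a}\ge n^{-a/(j-1)}$. The proposed inequality therefore contradicts Proposition 4.2 as $s\to\infty$. □

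## Appendix

*Proof of Proposition 4.2* Constants denoted by $C$ depend only on $j$, $b$ and $\varepsilon$. Let $D=\{1,\dots,s\}$, and let $\nu_0$ be the uniform probability measure on the family $Y$ of $b$-element subsets of $D$. The value $\hat\nu_0(A)$ depends only on $i=\#A$. Call it $f_i$. Then $0\le f_i\le(b/s)^i$, and $f_i=0$ for $i>b$. Using $O(s^{j-1})$ further atoms, we shall cancel these values approximately for $i\ge j$ and exactly for $i<j$.

Fix an integer $L\ge b$ with $j/(2L)<\varepsilon$, and put
$$n_0:=s^{j-1},\qquad\eta:=n_0^{-1/(2L)}\ge s^{-1/2}.$$
For large $s$ we have $L\eta\le1$ and $s\eta\ge b$. Define $V_1,\dots,V_L$ by the linear system
$$\sum_{u=1}^LV_u\,u^i=f_i\eta^{-i}\qquad(i=j,\dots,j+L-1).\tag{10}$$
Its matrix is a Vandermonde matrix times an invertible diagonal matrix, and it does not depend on $s$. Each right-hand side lies between $0$ and $(b/(s\eta))^j$. Therefore
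$$\sum_u|V_u|\le C(s\eta)^{-j}.\tag{11}$$

For each $u\le L$, draw $n_0$ independent random subsets of $D$, including each element independently with probability $u\eta$. Let $\nu_u$ be their empirical probability measure, and put
$$\tau:=\sqrt{(j+L)\ln(s+1)/n_0}.$$
For a fixed pair $(u,A)$, Hoeffding's inequality shows that
$$|\hat\nu_u(A)-(u\eta)^{\#A}|\le\tau\tag{12}$$
fails with probability at most $2(s+1)^{-2(j+L)}$. There are at most $L(s+1)^{j+L}$ pairs with $\#A\le j+L$.

The size of each sampled set is binomial with mean at least $\sqrt s$. By Chernoff's inequality, for large $s$ this size is at most $b$ with probability at most $e^{-\sqrt s/8}$. By the union bound, we can fix an outcome in which (12) holds for all $u$ and all $\#A\le j+L$, and in which every sampled set has more than $b$ elements.

Put $\mu':=\nu_0-\sum_uV_u\nu_u$. If $j\le\#A<j+L$, then (10) and (12) give $|\hat\mu'(A)|\le\tau\sum_u|V_u|$. If $\#A\ge j+L$, then $\hat\nu_0(A)=0$. In this case, applying (12) to a subset of $A$ of size $j+L$ gives
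$$0\le\hat\nu_u(A)\le(L\eta)^{j+L}+\tau\le L^Ln_0^{-1/2}+\tau\le C\tau .$$
Together with (11), we obtain for all $A$ with $\#A\ge j$ that
$$|\hat\mu'(A)|\le C(s\eta)^{-j}\tau\le\frac{C\sqrt{\ln(s+1)}}{s\,n_0^{3/2-j/(2L)}}\le\frac C{s\,n_0^{3/2-\varepsilon}}.\tag{13}$$

Now run through the sets $A$ with $\#A<j$ in order of decreasing size. At the point $A$, add the signed mass that makes the total mass of $\{y:y\supseteq A\}$ zero. This changes the corresponding totals only for subsets of $A$. The resulting measure $\mu$ thus satisfies $\hat\mu(A)=0$ for $\#A<j$, and it still satisfies (13) for $\#A\ge j$.

Neither the sampled sets nor the sets of size less than $j$ belong to $Y$. Hence $\mu$ agrees with $\nu_0$ on $Y$. The number of its other atoms is at most
$$Ln_0+\sum_{i<j}\binom si\le(L+j)n_0=:n .$$
Lemma 4.1 now provides $P$. The constant $c$ of that lemma equals $T_n$, because $\mu(Y)=1$. The asserted bound follows from (13). □
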